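# On the size of the throughput-WIP polygon when jobs arrive in lots: Exponential lower bounds and the limits of threshold optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Niño-Mora (1998) showed that the input-output queue of Chen and Yao, with concave output capacity and decreasing input capacity, has a throughput-WIP (Work-in-Process) polygon with one efficient vertex per WIP cap. We study how much of this structure survives when jobs enter in lots of bounded size. For a system that starts empty and can admit work only while it holds fewer than $n$ jobs, we prove the following. (a) If lots have size one or three, and each size can be accepted separately, there can be $2^{\Omega(n)}$ efficient vertices although both capacity assumptions hold. This happens under the time-average criterion and under every discount rate. (b) If the controller cannot distinguish lot sizes, the time-average polygon has at most $2n$ efficient vertices, whatever the capacities. Under the two assumptions, threshold policies remain time-average optimal. (c) The bound in (b) fails under discounting: lots of size exactly three and non-monotone capacities can produce $2^{\Omega(n)}$ efficient vertices. (d) For a fixed lot size, the discounted count is again linear if that size is one or the capacities are monotone.

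**Key words.** Throughput-WIP trade-off, achievable performance region, threshold optimality, batch admission, parametric linear programming.

## 1 Introduction

How many policies are needed to trace the efficient throughput-WIP curve of a queue? Do diminishing returns in its capacities keep that number small? For the intensity control model of Chen and Yao (1990), Niño-Mora (1998) answered both questions through his *Threshold Property*. When output capacity is concave and input capacity is decreasing, the curve is polygonal, and successive WIP caps attain its successive vertices. The same description holds under the time-discounted and time-average criteria.

Jobs enter that model one at a time. This is also the setting of the later indexability results of Niño-Mora (2002) and Glazebrook, Kirkbride and Ouenniche (2009). They show, in the sense of Whittle (1988), that each admission decision changes only once as a price varies. For batch arrivals, Johansen and Stidham (1980) give conditions for monotone optimal control. The closest negative result we know is that of Çil, Örmeci and Karaesmen (2007), whose examples show that optimal acceptance need not be monotone when batch sizes vary. Such examples leave open whether some other small family of policies could take the place of the thresholds.

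We show that no small family can. We retain Niño-Mora's objective and capacity assumptions, and allow lots of three jobs alongside single jobs. There can then be $2^{n/12+1}$ efficient vertices, all attained by policies that hold at most $n+1$ jobs. The optimal response to a single job arriving at an *empty* system reverses at least $2^{n/12}$ times as the holding cost increases.

That example uses the controller's ability to distinguish lot sizes. Without this ability, the two criteria behave differently. The time-average polygon has linear size for every bounded lot-size distribution and all capacities. The discounted polygon can have exponential size, with lots of three and non-monotone capacities.

Large parametric complexity is known for general optimization problems. Murty (1980) gave exponential examples for linear programming (LP). Etessami, Kwiatkowska, Vardi and Yannakakis (2008) obtained $n^{\Omega(\log n)}$ Pareto vertices for two-objective Markov decision processes (MDPs). A recent preprint [13] gives an exponential bound for a related measure, the straight line complexity of general MDPs. In such problems the transitions and rewards can be chosen freely. Here the rewards are throughput and WIP, and our first construction chooses only one decreasing sequence.

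The idea of doubling the number of solutions at each stage goes back to Klee and Minty (1972). Melekopoglou and Condon (1994) used alternating choice and averaging for a similar purpose in MDPs. Our task is to realize such doubling within the queue, and to identify when that is impossible.

The paper is organized as follows. Section 2 defines the quantity to be bounded, Section 3 describes the model, and Section 4 states the results. Section 5 extends the LP value decomposition of Niño-Mora (1998) to lots. Section 6 proves the first lower bound. Sections 7 and 8 treat the discounted and time-average cases when lot sizes cannot be distinguished. Appendix A analyzes the two recursions behind the lower bounds.

## 2 Vertices of a throughput-WIP region

Suppose each admissible policy $u\in\mathcal U$ has a throughput-WIP pair $(\tilde\mu^u,\tilde L^u)$. For a holding cost $c>0$, consider
$$\max\{\tilde\mu^u-c\,\tilde L^u:u\in\mathcal U\}.\tag{1}$$

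**Definition 1 (Vertex)** An achievable pair is an *efficient vertex*, or simply a *vertex*, if it is the only optimal pair in (1) for some $c>0$.

Remarks:

1. When the performance region is a polygon, these are its usual vertices in the directions $(1,-c)$. They lie on the graph of the Min WIP function, which gives the least WIP compatible with a given throughput.
2. A family of policies that contains a solution of (1) for every $c$ must attain every vertex. The number of vertices therefore bounds the size of any such family from below.
3. Under the Threshold Property, the threshold policies form such a family (Niño-Mora (1998), Corollary 1).

## 3 Model: Intensity control with lots

The system starts empty and holds $L(t)$ jobs at time $t$. Jobs leave one at a time, with a controlled intensity $\mu(t)\le\bar\mu_{L(t)}$. Here $\bar\mu_0=0$ and $\bar\mu_k>0$ for $k\ge1$.

Jobs enter in lots. The lot size $B$ has distribution $q_1,\dots,q_m$, and lots of size $j$ enter with intensity $\lambda_j(t)$. We distinguish two forms of control.

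- Under **selective control**, each $\lambda_j(t)\in[0,q_j\bar\lambda_{L(t)}]$ is chosen separately. The controller sees the size of a lot, and accepts or refuses the whole lot.
- Under **pooled control**, one intensity $\lambda(t)\in[0,\bar\lambda_{L(t)}]$ is chosen, and $\lambda_j(t)=q_j\lambda(t)$.

For $B\equiv1$, both are the Chen-Yao model. The system has *length* $n\ge1$ if $\bar\lambda_k>0$ for $k<n$ and $\bar\lambda_k=0$ for $k\ge n$. We consider such systems, and also those in which every $\bar\lambda_k$ is positive. Write $\Delta\bar\mu_k=\bar\mu_k-\bar\mu_{k-1}$.

**Assumption 1 (Concave Output Capacity)** The sequence $\Delta\bar\mu_k$ is nonincreasing and tends to zero.

**Assumption 2 (Decreasing Input Capacity)** The sequence $\bar\lambda_k$ is nonincreasing.

For positive input capacities, these are Assumptions 2 and 3 of Niño-Mora (1998). We impose them only where stated.

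**Performance measures.** For a discount rate $\alpha>0$, put $\langle f\rangle=\alpha E\int_0^\infty e^{-\alpha t}f(t)\,dt$. For $\alpha=0$, let $\langle f\rangle$ be the long-run expected average. Define
$$p_k=\langle1\{L=k\}\rangle,\qquad y_k=\langle\mu\,1\{L=k\}\rangle,\qquad z_{kj}=\langle\lambda_j\,1\{L=k\}\rangle .$$
Throughput and WIP are
$$\tilde\mu^u=\langle\mu\rangle=\sum_k y_k,\qquad \tilde L^u=\langle L\rangle=\sum_k kp_k .$$
Admissible policies are non-anticipating. For $\alpha=0$ they must also be stable: the averages exist and are finite, the two identities above hold, and $\sum_kp_k=1$.

The *$b$-threshold policy* always serves at full capacity. It admits at full capacity when $L(t)<b$, and admits nothing otherwise.

## 4 Main results

Our first result applies to every strictly concave output capacity satisfying Assumption 1, such as $\bar\mu_k=k/(k+1)$.

**Theorem 1 (Exponential Lower Bound: Selective Control)** *Let $r\ge1$, $n=12r$ and $\alpha\ge0$. Consider selective control with $q_1=q_3=1/2$. Let $\bar\mu$ satisfy Assumption 1, with $\Delta\bar\mu_n>\Delta\bar\mu_{n+1}>\Delta\bar\mu_{n+2}$. There is an input capacity satisfying Assumption 2, which may be taken either of length $n$ or everywhere positive, and there are $2^{r+1}$ holding costs with the following properties.*

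(a) *At each cost the optimal pair is unique, and is attained by a stationary policy that never holds more than $n+1$ jobs. These $2^{r+1}$ vertices are distinct.*

(b) *For each $J\subseteq\{0,12,\dots,12r\}$, exactly one of these policies accepts single jobs at the states of $J$ and refuses them at the other states of $\{0,12,\dots,12r\}$.*

(c) *As the costs are taken in increasing order, the optimal decision on a single job in state $0$ changes at least $2^r$ times.*

Under discounting, one lot size suffices if the capacities are unrestricted.

**Theorem 2 (Exponential Lower Bound: Pooled Control)** *For every $r\ge1$ and $\alpha>0$, there is a system of length $12r+6$, with $B\equiv3$ and non-monotone capacities, that has at least $2^r$ vertices.*

The next result shows that Theorem 2 needs discounting, lots larger than one, and non-monotone capacities.

**Theorem 3 (Linear Upper Bounds)** *Under pooled control, a system of length $n$ has at most*

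(a) *$2n$ vertices if $\alpha=0$, for any capacities and any bounded lot-size distribution;*

(b) *$2n+1$ vertices if $\alpha>0$ and $B\equiv1$, for any capacities;*

(c) *$n+1$ vertices if $\alpha>0$, $B$ is constant, $\bar\lambda$ is nonincreasing and $\bar\mu$ is nondecreasing.*

Finally, the systems of Theorem 1 recover time-average threshold optimality if the lot sizes are hidden from the controller.

**Theorem 4 (Threshold Optimality: Time-average Case)** *Consider pooled control with $\alpha=0$ and any bounded lot-size distribution. Under Assumptions 1 and 2, a threshold policy solves (1) for every $c>0$.*

For fixed $m$, a system of length $n$ has $2^{O(n)}$ stationary on-off policies, and these attain all its vertices. The worst-case vertex counts over systems of length at most $n$ are therefore as follows.

| Input | Capacities | $\alpha=0$ | $\alpha>0$ |
|---|---|---|---|
| Single jobs | arbitrary | $\le 2n$ | $\le 2n+1$ |
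| Lots of one fixed size | monotone | $\le 2n$ | $\le n+1$ |
| Lots of size 3 | arbitrary | $\le 2n$ | $2^{\Theta(n)}$ |
| Sizes 1 and 3, selective | Assumptions 1, 2 | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Remarks:

1. Theorem 1(b) rules out a separate threshold for each lot size. Part (c) rules out any index rule that assigns one critical holding cost to each state and lot size.
2. The lower bounds concern exact optimality. The constructions use widely separated rates and closely spaced costs, and we make no claim that threshold policies approximate the optimum poorly.
3. We do not know whether lots of size at most two can produce exponentially many vertices.

## 5 LP value decomposition and optimality certificates

Fix $c>0$, a number $G_0$, and a sequence $(v_k)_{k\ge1}$ with finitely many nonzero terms. Put
$$G_k=G_0+\alpha(v_1+\dots+v_k),\qquad s_{kj}=v_{k+1}+\dots+v_{k+j},\qquad s_k=\sum_jq_js_{kj}.$$
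In state $k$, the *gain* of the output intensity is $1-v_k$. The gain of an input intensity is $s_{kj}$ under selective control and $s_k$ under pooled control. Let $I_k=\sum_jq_js_{kj}^+$ in the first case, and $I_k=s_k^+$ in the second. Define the slack
$$\delta_k=G_k+ck-\bar\mu_k(1-v_k)^+-\bar\lambda_kI_k,\tag{2}$$
where the output term is absent for $k=0$.

We call $(G_0,v)$ a *certificate* if $\delta_k\ge0$ at every reachable state. Its *greedy policy* sets an intensity at capacity when its gain is positive, and at zero otherwise. The following lemma adapts Theorem 5 of Niño-Mora (1998).

**Lemma 1 (Value Decomposition)** *Let $(G_0,v)$ be a certificate.*

(a) *Every admissible policy has objective value at most $G_0$. Equality holds if and only if $p_k=0$ whenever $\delta_k>0$, every flow with positive gain is at its capacity bound, and every flow with negative gain is zero.*

(b) *Suppose the reachable states with zero slack are $0,\dots,K$, and the greedy policy never leaves them. Suppose that in these states no intensity with positive capacity has zero gain. If $\alpha=0$, suppose also that $v_1,\dots,v_K<1$. Then the greedy policy is optimal, and its pair is the only optimal pair.*

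**Proof**
(a) Counting the crossings between $\{0,\dots,l-1\}$ and its complement gives
$$\sum_{k<l\le k+j}z_{kj}-y_l=\alpha\sum_{k\ge l}p_k,\qquad l\ge1.\tag{3}$$
Multiplying by $v_l$ and summing, we obtain
$$\tilde\mu^u-c\tilde L^u=G_0+\sum_k\Big[y_k(1-v_k)+\sum_jz_{kj}s_{kj}-p_k(G_k+ck)\Big].$$
We have $0\le y_k\le\bar\mu_kp_k$ and $0\le z_{kj}\le q_j\bar\lambda_kp_k$. Under pooled control, $z_{kj}$ is also proportional to $q_j$. Hence the $k$th bracket is at most $-p_k\delta_k$, and the equality conditions follow.

(b) The greedy policy meets the conditions in (a). For any optimal policy, those conditions force $p$ to be supported on $\{0,\dots,K\}$, and each flow to equal $p_k$ times the greedy intensity. Then (3) and $\sum_kp_k=1$ are the balance equations of the greedy chain. Their solution is unique if $\alpha>0$. It is also unique if $\alpha=0$, because state $0$ can then be reached from every state. □

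We shall use one consequence repeatedly. In the situation of (b), a policy that takes a non-greedy action in a state where it has $p_k>0$ is not optimal. Its performance pair therefore differs from the greedy pair.

## 6 Selective control

This section proves Theorem 1. We make the input much faster than the output in the states below $n$. In the limit, the equations $\delta_k=0$ reduce to a recursion that folds an interval onto itself once every twelve states.

For $\tau>0$, the equation $e^++(e+\sigma)^+=\tau$ has the unique solution
$$e=\Phi(\sigma,\tau)=\min\{\tau,\ (\tau-\sigma)/2,\ \tau-\sigma\}.\tag{4}$$
Define a nonincreasing sequence by
$$\tau_{12j+i}=256^{-j}\quad(0\le i\le10),\qquad \tau_{12j+11}=\tfrac{13}{64}\,256^{-j}.$$
For a real number $\xi$, let
$$e_0=\xi,\qquad e_1=1,\qquad e_i=\Phi(e_{i-1}+e_{i-2},\tau_i)\quad(2\le i\le n).\tag{5}$$

**Lemma 2 (First Folding Lemma)** *For $n=12r$, there is a set $\Xi$ of $2^{r+1}$ values of $\xi$ such that:*

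(a) *none of the numbers $e_i$ $(0\le i\le n)$ and $e_i+e_{i-1}+e_{i-2}$ $(2\le i\le n)$ is zero;*

(b) *each sign pattern of $(e_0,e_{12},\dots,e_{12r})$ occurs exactly once;*

(c) *the sign of $e_n$ changes at least $2^r$ times as $\xi$ increases through $\Xi$.*

The proof is in Appendix A.

**Proof of Theorem 1**

*Input capacity.* Put $c^*=\Delta\bar\mu_{n+1}>0$ and
$$\beta_k=\sum_{i=k+1}^n(\Delta\bar\mu_i-c^*),\qquad 0\le k<n.$$
These numbers are positive and decreasing. For a large parameter $M$, set
$$\bar\lambda_k=\frac{2M\beta_k}{\tau_{n-k}},\qquad 0\le k<n.\tag{6}$$
For $k\ge n$, take $\bar\lambda_k$ identically $0$ or identically $1$. Assumption 2 holds when $M$ is large.

*The states from $n$ upward.* Fix $\xi\in\Xi$, and set
$$v_{n+1}=\frac{\xi}{M},\qquad v_{n+2}=-\frac{c^*-\Delta\bar\mu_{n+2}}{2(\alpha+\bar\mu_{n+2})}<0,\qquad v_k=0\quad(k>n+2).$$
Let $(v_1,\dots,v_n)$ range over the cube $C_M=[-M^{-1/2},M^{-1/2}]^n$. All limits below are taken as $M\to\infty$, and are uniform on this cube.

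For large $M$, every $v_k$ is less than one. Lots of three have negative gain in states $n-1$, $n$ and $n+1$, and single jobs have negative gain in state $n+1$. Therefore $\delta_n=\delta_{n+1}=0$ if we define $c$ and $G_n$, and hence all the $G_k$, by
$$c=c^*+\bar\mu_nv_n-(\alpha+\bar\mu_{n+1})v_{n+1}-\tfrac12\bar\lambda_nv_{n+1}^+,\tag{7}$$
$$G_n=\bar\mu_n(1-v_n)+\tfrac12\bar\lambda_nv_{n+1}^+-cn.$$
Then $c\to c^*$, and $G_k\to\bar\mu_n-c^*n$ for $k\le n+1$. Moreover,
$$\delta_{n+2}\to\tfrac12(c^*-\Delta\bar\mu_{n+2})>0.$$
Since $c>\Delta\bar\mu_{n+2}$ for large $M$, concavity gives $\delta_k\ge\delta_{n+2}>0$ for all $k>n+2$.

*The states below $n$.* For $k<n$, put
$$\beta_k(v)=G_k+ck-\bar\mu_k(1-v_k),$$
so that $\beta_k(v)\to\beta_k$. Write $\hat e_i=Mv_{n+1-i}$. By (4) and (6), the equations $\delta_{n-i}=0$ are equivalent to
$$\hat e_i=\Phi\Big(\hat e_{i-1}+\hat e_{i-2},\ \tau_i\,\frac{\beta_{n-i}(v)}{\beta_{n-i}}\Big),\qquad 1\le i\le n,\tag{8}$$
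where $\hat e_0=\xi$ and $\hat e_{-1}=Mv_{n+2}\to-\infty$.

To solve them, take any $v\in C_M$ and regard (8) as a recursion defining $\hat e_1,\dots,\hat e_n$. For large $M$ its first step gives $\hat e_1=\beta_{n-1}(v)/\beta_{n-1}\to1$. Continuity of $\Phi$ then gives $\hat e_i\to e_i$ for every $i$, with $e_i$ as in (5).

Thus, for large $M$, the continuous map $v\mapsto(\hat e_{n+1-k}/M)_{k=1}^n$ sends $C_M$ into itself. By Brouwer's theorem it has a fixed point. This fixed point is a certificate for the cost $c=c(\xi)$ in (7), with zero slack exactly in states $0,\dots,n+1$.

*The optimal policies.* In state $n-i$, the gains of a single job and of a lot of three are
$$\hat e_i/M\qquad\text{and}\qquad(\hat e_i+\hat e_{i-1}+\hat e_{i-2})/M.$$
Since $\Xi$ is finite, Lemma 2(a) allows us to choose one $M$ for which all these gains are nonzero and have their limiting signs. The greedy policy never leaves $\{0,\dots,n+1\}$. By Lemma 1(b), it attains a vertex.

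This policy always serves, and it accepts at least one lot size in each state $k<n$ because $\beta_k(v)>0$. Hence $p_k>0$ for all $k\le n$. It accepts single jobs in state $n-12j$ exactly when $e_{12j}>0$. Parts (a) and (b) now follow from Lemma 2(b) and the observation after Lemma 1.

Finally, (7) gives
$$M\big(c(\xi)-c^*\big)\to\bar\mu_n-(\alpha+\bar\mu_{n+1})\xi-\tfrac12\bar\lambda_n\xi^+,$$
which is strictly decreasing in $\xi$. For large $M$, the order of the costs is therefore the reverse of the order of $\Xi$. Part (c) follows from Lemma 2(c). □

## 7 Pooled control: The time-discounted case

### 7.1 The lower bound

With one lot size, the folding comes from the competition between arrivals and departures. The next lemma is also proved in Appendix A.

**Lemma 3 (Second Folding Lemma)** *Let $N=12r+1$. There are $\varepsilon>0$, numbers $\ell_1,\dots,\ell_N\in(-1,1)$, and $2^r$ vectors $v\in(-\frac18,\frac18)^{N+3}$ with the following properties, where $s_k=v_{k+1}+v_{k+2}+v_{k+3}$.*

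(a) *Each vector satisfies $v_k=\ell_k+s_k^+$ for $1\le k\le N$, together with $s_0=\varepsilon$ and $v_{N+2}=v_{N+3}$.*

(b) *None of $s_0,\dots,s_N$ is zero, and no two consecutive ones are negative.*

(c) *The sign patterns of $(s_0,\dots,s_N)$ are all different.*

**Proof of Theorem 2**
For large $M$, choose the following capacities. They define a system of length $N+5=12r+6$, with reachable states $0,\dots,N+7$.

| State $k$ | $\bar\lambda_k$ | $\bar\mu_k$ |
|---|---|---|
| $0$ | $M/\varepsilon$ | $0$ |
| $1,\dots,N$ | $M/(1-\ell_k)$ | $M/(1-\ell_k)$ |
| $N+1,N+2,N+3$ | $\alpha$ | $M^{-2}$ |
| $N+4$ | $8M/3$ | $8M/3$ |
| $k\ge N+5$ | $0$ | $8M/3$ |

Fix a vector $v^*$ from Lemma 3, with sums $s_k^*$. Put $\zeta=v^*_{N+2}$ and $c=\alpha(\frac14-2\zeta)>0$. Let $u$ be the policy that serves in every nonempty state except $N+4$. It admits in states $N+1,\dots,N+4$, and in those states $k\le N$ with $s_k^*>0$. Let $a_k$ be its admission indicator.

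Let $G_k$ be the objective value of $u$ from initial state $k$, and let $v_k=(G_k-G_{k-1})/\alpha$. The policy evaluation equations are
$$G_k+ck=\bar\mu_k1\{k\ne N+4\}(1-v_k)+\bar\lambda_ka_ks_k.\tag{9}$$
All reward rates are $O(M)$, so $G_k$ and $v_k$ are $O(M)$. We compute the limits of the gains, starting from the top.

*States $N+4,\dots,N+7$.* These form a closed cycle. Each transition has rate $8M/3$, and three of the four are services. Hence $G_k=2M+O(1)$ in these states. By (9), $v_{N+5}$, $v_{N+6}$ and $v_{N+7}$ tend to $1/4$.

*States $N+1,N+2,N+3$.* Here (9) gives
$$G_k=\tfrac12(G_{k+3}-ck)+o(1)=M+O(1).$$
Consequently $v_{N+2}$ and $v_{N+3}$ tend to $\frac18-\frac{c}{2\alpha}=\zeta$. Also, $v_{N+4}$, $s_{N+1}$, $s_{N+2}$ and $s_{N+3}$ tend to $+\infty$.

*States $0,\dots,N$.* In these states the jump probabilities do not depend on $M$, and the holding times have mean $O(1/M)$. State $0$ admits, and no two consecutive states refuse. The chain therefore leaves this set after a bounded expected number of jumps, landing in $\{N+1,N+2,N+3\}$. It follows that $G_k=M+O(1)$ here too, so $v_1,\dots,v_{N+3}$ are bounded.

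By (9), every limit point of this vector solves the linear system
$$v_k=\ell_k+a_ks_k\quad(1\le k\le N),\qquad s_0=\varepsilon,\qquad v_{N+2}=v_{N+3}=\zeta.\tag{10}$$
Given $v_{N+1}$, the first group of equations determines $v_N,\dots,v_1$. Every $s_k$ with $k\le N$ is then strictly increasing in $v_{N+1}$. This follows by downward induction, since the coefficients are nonnegative and no two consecutive $a_k$ vanish. Thus (10) has at most one solution. By Lemma 3(a), that solution is $v^*$, so $v_k\to v_k^*$ for $k\le N+3$.

For large $M$, every action used by $u$ now has positive gain, and every other available action has negative gain. Setting $v_k=0$ for $k>N+7$ turns (9) into a certificate with zero slack at all reachable states. By Lemma 1(b), $u$ attains a vertex.

One value of $M$ works for all $2^r$ vectors. Each of the resulting policies has $p_k>0$ for all $k\le N$. By Lemma 3(c) and the observation after Lemma 1, their vertices are distinct. □

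### 7.2 Single jobs and monotone capacities

We use standard facts on finite discounted MDPs (Puterman (1994), Chapter 6). The optimal values $G_k(c)$ satisfy $\delta_k=0$ at every state, and their greedy policy is optimal from every initial state. Each $G_k(c)$ is continuous and piecewise linear. Outside a finite set of costs its slope is $-W_k$, where $W_k$ is the discounted WIP of the greedy policy started from $k$.

**Proof of Theorem 3(b)**
We use the usual coupling of birth-death chains. Run independent copies of a stationary policy from $k-1$ and $k$ until they meet, and let them move together afterwards. They cannot cross without meeting, so $W_k>W_{k-1}$. Hence each $v_k(c)$ is strictly decreasing.

The greedy policy admits in state $k-1$ if $v_k>0$, and serves in state $k$ if $v_k<1$. Each of these $2n$ decisions changes at most once, so there are at most $2n+1$ greedy policies. □

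**Proof of Theorem 3(c)**
Let $B\equiv m$, and put $\gamma_k=G_k+ck$. These numbers are nonnegative by (2).

We first show that the greedy policy always serves. Otherwise, let $k$ be the largest state with $v_k\ge1$. Then $\gamma_k-\gamma_{k-1}=\alpha v_k+c>0$, so $k<n$ and $\gamma_k=\bar\lambda_ks_k>0$. But $s_{k-1}=s_k+v_k-v_{k+m}>s_k$. This gives $\gamma_{k-1}\ge\bar\lambda_{k-1}s_{k-1}>\gamma_k$, a contradiction.

Now consider any stationary policy that always serves, with admission indicators $a_i$ and discounted WIP values $W_i$. Put $D_i=(W_i-W_{i-1})/\alpha$ and $S_i=(W_{i+m}-W_i)/\alpha$. Then
$$\bar\mu_iD_i=i-W_i+\bar\lambda_ia_iS_i.\tag{11}$$
The left side is zero for $i=0$, and the last term is zero for $i\ge n$.

We claim that $S_i>0$ for every $i<n$. Suppose not, and let $k<n$ be the largest state with $S_k\le0$. Let $j$ minimize $W$ over $\{k+1,\dots,n+m-1\}$. Then $W_j\le W_{k+m}\le W_k$, so $D_j\le0$, and (11) gives $W_j\ge j$. In particular, $W_k>k$.

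We show by downward induction that $S_i\le0$ and $W_i>i$ for all $i\le k$. If this holds at some $i\ge1$, then
$$D_i\le(i-W_i)/\bar\mu_i<0,$$
and so $W_{i-1}>i-1$. There are two cases for $S_{i-1}$.

*Case I: $i+m\le k$.* Then $S_{i-1}=D_i+\dots+D_{i+m-1}$ is a sum of terms already shown to be negative.

*Case II: $i+m>k$.* By (11), the inequality $W_{i+m}\le W_i$, and the monotonicity of $\bar\mu$,
$$D_{i+m}\ge\frac{i-W_i}{\bar\mu_{i+m}}\ge\frac{i-W_i}{\bar\mu_i}\ge D_i.$$
Hence $S_{i-1}=S_i+D_i-D_{i+m}\le0$.

We arrive at $S_0\le0$ and $W_0>0$, which contradicts (11) at $i=0$. This proves the claim.

It follows that each admission gain $s_k(c)$, for $k<n$, is strictly decreasing in $c$. There are therefore at most $n+1$ greedy policies. □

## 8 Pooled control: The time-average case

Let $\alpha=0$, and consider a system of length $n$ with arbitrary capacities. For $c>0$ and $g\ge0$, put $\gamma_k=g+ck$. Define, by downward recursion,
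$$s_k=EB-E[x_{k+1}+\dots+x_{k+B}],\qquad R_k=\gamma_k-\bar\lambda_ks_k^+,\qquad x_k=R_k/\bar\mu_k.\tag{12}$$
The last equation is used for $k\ge1$ only. The recursion starts from $R_k=\gamma_k>0$ for $k\ge n$. We record the identity
$$s_k-s_{k-1}=x_k-Ex_{k+B}.\tag{13}$$

By induction, each $R_k-g$ is continuous and nondecreasing in $g$. Also, $R_0\le0$ at $g=0$. There is therefore a unique $g=g(c)\ge0$ at which $\min_{k<n}R_k=0$. At this value, let
$$a(c)=\max\{k:R_k=0\},\qquad Z(c)=\{k:a(c)\le k<n,\ s_k\le0\}.$$

Taking $G_0=g$, and $v_k=1-x_k$ on the reachable states, gives a certificate. Its slack is $R_0$ in state $0$ and zero elsewhere. Let $u(c)$ be the policy that serves exactly in the states above $a(c)$, and admits exactly in the states below $n$ that lie outside $Z(c)$. The states below $a(c)$ are transient under this policy. By Lemma 1(a), $u(c)$ is optimal and $g(c)$ is the optimal value.

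The key step is to compare admission gains at two costs after dividing them by $\gamma_k$.

**Lemma 4 (Comparison of Costs)** *Let $c<c'$ and $g(c')>0$. Mark the quantities at $c'$ with primes, and put $\rho_k=\gamma_k'/\gamma_k$. Then*
$$(s_k')^+\le\rho_ks_k^+,\qquad a(c)\le k<n.$$

**Proof**
Since $0<g'\le g$ and $c'>c$, the ratio $\rho_k$ is positive and increasing in $k$. Suppose the inequality fails, and let $k$ be the largest index at which it does. Define
$$d_i=x_i'-\rho_kx_i,\qquad t_j=s_j'-\rho_ks_j.$$
Then $t_k>0$, and
$$t_j=(1-\rho_k)EB-E[d_{j+1}+\dots+d_{j+B}].\tag{14}$$
For $i>k$, the choice of $k$ gives $x_i'\ge\rho_ix_i$. Since $x_i\ge0$, we obtain $d_i\ge0$.

We show by downward induction that $t_j>0$ for all $j\le k$. Suppose $t_i>0$ for $j<i\le k$. For these $i$,
$$\bar\mu_id_i=(\rho_i-\rho_k)\gamma_i-\bar\lambda_i\big((s_i')^+-\rho_ks_i^+\big)\le0.$$
Thus $d$ is nonpositive on $(j,k]$ and nonnegative above $k$. For every value of $B$, its sum over $(j,j+B]$ is consequently at most its sum over $(k,k+B]$. By (14), $t_j\ge t_k>0$.

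Now take $j=a=a(c)$. Since $\bar\lambda_as_a=\gamma_a>0$, we get
$$\bar\lambda_as_a'>\rho_k\gamma_a\ge\rho_a\gamma_a=\gamma_a'.$$
This says that $R_a'<0$, contrary to the definition of $g(c')$. □

**Proof of Theorem 3(a)**
Let $c<c'$ with $g(c')>0$. Lemma 4 gives $R_k'\ge\rho_kR_k>0$ for $k>a(c)$, so $a(c')\le a(c)$. It also gives $Z(c)\subseteq Z(c')$.

On this range of costs, $a(c)\in\{0,\dots,n-1\}$ and $Z(c)\subseteq\{1,\dots,n-1\}$. Each therefore changes at most $n-1$ times, which gives at most $2n-1$ policies. When $g(c)=0$, the policy that admits nothing is optimal. □

**Proof of Theorem 4**
Fix $c$. We first reduce to finite length. If all input capacities are positive, use Assumption 1 to choose $n$ with $\bar\mu_k<ck$ for all $k>n$. Apply (12) with the input shut off from state $n$ upward. Then $v_k=1-x_k<0$ for $k>n$.

Replace $v_k$ by zero for $k>n+m$. All admission gains from state $n$ upward remain nonpositive, and the slack for $k>n+m$ is $\gamma_k-\bar\mu_k>0$. We thus have a certificate for the original system, and $u(c)$ is optimal there as well.

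If $g=0$, the $0$-threshold policy is optimal. Assume from now on that $g>0$, and use the quantities in (12).

*The policy always serves.* Suppose $a=a(c)\ge1$. Then $x_a=0$, and (13) gives $s_{a-1}\ge s_a>0$. By Assumption 2,
$$\bar\lambda_{a-1}s_{a-1}\ge\bar\lambda_as_a=\gamma_a>\gamma_{a-1}.$$
This contradicts $R_{a-1}\ge0$. Hence $a=0$ and $s_0>0$.

*A single-crossing property.* For $k\ge1$, put $h_k=\gamma_k/\bar\mu_k$ and $H_k=Eh_{k+B}-h_k$. We have
$$f_k:=h_{k+1}-h_k=\frac{c\bar\mu_k-\gamma_k\Delta\bar\mu_{k+1}}{\bar\mu_k\bar\mu_{k+1}}.$$
The denominator is positive and nondecreasing. The numerator is nondecreasing too, since its increment is $\gamma_{k+1}(\Delta\bar\mu_{k+1}-\Delta\bar\mu_{k+2})$.

If $f_k\ge0$, all later $f_i$ are nonnegative, so $H_{k+1}\ge0$. If $f_k<0$, all later $f_i$ are at least $f_k$, so $H_{k+1}-H_k=Ef_{k+B}-f_k\ge0$. In both cases, $H_k\ge0$ implies $H_{k+1}\ge0$.

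*The admission set is an initial segment.* If $Z(c)$ is empty, $u(c)$ is the $n$-threshold policy. Otherwise, let $b\ge1$ be its least element. Then $x_b=h_b$, while $x_i\le h_i$ for all $i$. By (13),
$$H_b\ge s_{b-1}-s_b>0.$$
Hence $H_j\ge0$ for all $j\ge b$.

Put $\hat s_j=EB-E[h_{j+1}+\dots+h_{j+B}]$. Since $\hat s_j-\hat s_{j-1}=-H_j$,
$$\hat s_j\le\hat s_b\le s_b\le0,\qquad j\ge b.$$
Downward induction in (12) now gives $s_j=\hat s_j\le0$ for all $j\ge b$. Thus $u(c)$ is the $b$-threshold policy. □

## A The two folding recursions

**Proof of Lemma 2**
The function $\Phi(\sigma,\tau)$ equals $\tau$ for $\sigma\le-\tau$, equals $(\tau-\sigma)/2$ for $|\sigma|\le\tau$, and equals $\tau-\sigma$ for $\sigma\ge\tau$.

Let $t=|\xi|\le1/2$. Recursion (5) gives the following values. From $i=4$ to $i=10$, every step uses the middle branch $e_i=(1-e_{i-1}-e_{i-2})/2$.

| $i$ | $e_i$ for $\xi\ge0$ | $e_i$ for $\xi\le0$ |
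|---|---|---|
| 2 | $-t$ | $t/2$ |
| 3 | $t/2$ | $-t/2$ |
| 4 | $1/2+t/4$ | $1/2$ |
| 5 | $1/4-3t/8$ | $1/4+t/4$ |
| 6 | $1/8+t/16$ | $1/8-t/8$ |
| 7 | $5/16+5t/32$ | $5/16-t/16$ |
| 8 | $9/32-7t/64$ | $9/32+3t/32$ |
| 9 | $13/64-3t/128$ | $13/64-t/64$ |
| 10 | $33/128+17t/256$ | $33/128-5t/128$ |

Since $e_9+e_{10}>13/64$, the next term is
$$e_{11}=\tfrac{13}{64}-e_9-e_{10}<-\tfrac15.$$
Writing $\xi^-=(-\xi)^+$, we get $e_{10}+e_{11}=(6\xi^++4\xi^-)/256$. Therefore
$$e_{12}=\frac{T(\xi)}{256},\qquad\text{where}\quad T(\xi)=\Phi(6\xi^++4\xi^-,1)\le\tfrac12 .$$
It follows that $e_{11}+e_{12}<-1/256$, so $e_{13}=1/256$. Hence
$$(e_{12},e_{13})=\tfrac1{256}\,\big(T(\xi),1\big).$$
The function $\Phi$ is positively homogeneous, and $\tau_{i+12}=\tau_i/256$. The calculation therefore repeats with $T(\xi)$ in place of $\xi$, provided $|T(\xi)|\le1/2$.

The map $T$ sends each of the intervals $(-\frac38,0)$ and $(0,\frac14)$ homeomorphically onto $(-\frac12,\frac12)$. Start from $\xi_r=\pm\frac14$, and choose preimages $\xi_{r-1},\dots,\xi_0$ successively, each from either interval. Let $\Xi$ be the resulting set of $2^{r+1}$ values $\xi_0$. Then $e_{12j}=256^{-j}\xi_j$, which proves (b).

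The $2^r$ sequences of inverse branches map $(-\frac12,\frac12)$ onto disjoint intervals. Each of these contains two points of $\Xi$, with opposite signs of $\xi_r$. This proves (c).

For (a), no $\xi_j$ is zero, and the displayed values show that no $e_i$ is zero. If $i\not\equiv1\pmod{12}$, then $e_i<\tau_i$, so the equation solved in (4) forces $e_i+e_{i-1}+e_{i-2}>0$. If $i\equiv1\pmod{12}$, this sum is negative, as we found for $i=13$. □

**Proof of Lemma 3**
Properties (a)–(c) are preserved when $v$, $\ell$ and $\varepsilon$ are multiplied by the same positive number. It suffices to establish them with $\varepsilon=1$ and without the size bounds.

Write $v_{N+1}=\omega$ and $v_{N+2}=v_{N+3}=\zeta$, and define $v_N,\dots,v_1$ by $v_k=\ell_k+s_k^+$. The sums then satisfy
$$
\begin{aligned}
s_N&=\omega+2\zeta,\\
s_{N-1}&=\Lambda_{N-1}+s_N^++\omega+\zeta,\\
s_{N-2}&=\Lambda_{N-2}+s_{N-1}^++s_N^++\omega,\\
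s_k&=\Lambda_k+s_{k+1}^++s_{k+2}^++s_{k+3}^+\qquad(0\le k\le N-3).
\end{aligned}
$$
Here $\Lambda_k$ is the sum of those of $\ell_{k+1},\ell_{k+2},\ell_{k+3}$ whose index is at most $N$. The map from $\ell$ to $\Lambda$ is triangular and invertible, so we may prescribe the $\Lambda_k$ freely.

Choose them so that, at $(\omega,\zeta)=(1,0)$, the sequence $s_N,s_{N-1},\dots,s_0$ consists of $1,1$ followed by $r$ copies of the block
$$(-1,1,1,1,0,1,1,1,1,1,1,1).$$
Call these the reference values, and number the entries of a block $0,\dots,11$. Next, increase the constant $\Lambda_k$ of the last entry of block $j$ by $\eta_j>0$. If the $\eta_j$ are small and $(\omega,\zeta)$ is near $(1,0)$, every entry with reference value $\pm1$ keeps its sign.

Consider block $j$. Let $d_i$ be the deviation of entry $i$ from its reference value, and let $d_{-2},d_{-1}$ be the deviations of the two entries preceding the block. Entry $0$ is negative and contributes nothing to later entries. Hence
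$$d_1=d_{-2}+d_{-1},\qquad d_2=d_{-2}+2d_{-1}=:P,\qquad d_3=2d_{-2}+3d_{-1}=:Q.$$
The map $(d_{-2},d_{-1})\mapsto(P,Q)$ is invertible. Entry $4$ equals $2Q$, and contributes $2Q^+$. Continuing,
$$
\begin{aligned}
d_5&=P+Q+2Q^+, & d_6&=P+2Q+4Q^+,\\
d_7&=2P+3Q+8Q^+, & d_8&=4P+6Q+14Q^+,\\
d_9&=7P+11Q+26Q^+, & d_{10}&=13P+20Q+48Q^+,\\
d_{11}&=24P+37Q+88Q^++\eta_j.
\end{aligned}
$$
Eliminating $P$ gives
$$Q-8Q^+=13d_{11}-24d_{10}-13\eta_j.\tag{15}$$

Prescribe any $(d_{10},d_{11})$ of maximum norm at most $\eta_j/4$. The right side of (15) is then negative, so there is one positive solution $Q$ and one negative solution. Each determines $P$, and hence $(d_{-2},d_{-1})$. Both resulting pairs have norm at most $C\eta_j$, for an absolute constant $C\ge1$.

Take $\eta_j=\eta(4C)^{-j}$, and prescribe $(d_{10},d_{11})=(0,0)$ in block $r$, so that $s_0=1$. Since $C\eta_j=\eta_{j-1}/4$, we can work back through all the blocks, choosing the sign of entry $4$ freely in each. The deviations preceding the first block determine $(\omega,\zeta)$, through the invertible linear map with rows $(1,2)$ and $(2,3)$.

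For small $\eta$, all deviations are small, and the sign assumptions used above hold. We obtain $2^r$ solutions with different sign patterns and no zero entry. Only entries $0$ and $4$ of a block can be negative, so no two consecutive sums are negative. □

## References

[1] Chen, H. and D.D. Yao (1990). Optimal intensity control of a queueing system with state-dependent capacity limit. *IEEE Trans. Automat. Control* **35** 459-464.

[2] Çil, E.B., E.L. Örmeci and F. Karaesmen (2007). Structural results on a batch acceptance problem for capacitated queues. *Math. Methods Oper. Res.* **66** 263-274.

[3] Etessami, K., M. Kwiatkowska, M.Y. Vardi and M. Yannakakis (2008). Multi-objective model checking of Markov decision processes. *Log. Methods Comput. Sci.* **4**(4). arXiv:0810.5728.

[4] Glazebrook, K.D., C. Kirkbride and J. Ouenniche (2009). Index policies for the admission control and routing of impatient customers to heterogeneous service stations. *Oper. Res.* **57** 975-989.

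[5] Johansen, S.G. and S. Stidham (1980). Control of arrivals to a stochastic input-output system. *Adv. Appl. Probab.* **12** 972-999.

[6] Klee, V. and G.J. Minty (1972). How good is the simplex algorithm? In *Inequalities III*, Academic Press, New York, 159-175.

[7] Melekopoglou, M. and A. Condon (1994). On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA J. Comput.* **6** 188-192.

[8] Murty, K.G. (1980). Computational complexity of parametric linear programming. *Math. Programming* **19** 213-219.

[9] Niño-Mora, J. (1998). On the throughput-WIP trade-off in queueing systems, diminishing returns and the Threshold Property: A linear programming approach. Economics Working Paper 276, Universitat Pompeu Fabra.

[10] Niño-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach. *Math. Programming* **93** 361-413.

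[11] Puterman, M.L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

[12] Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287-298.

[13] *Markov decision processes have exponential straight line complexity* (2026). Preprint, arXiv:2612.34243.
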